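# A Hörmander-type L² estimate and square-integrable Lagrange multipliers for the plurisubharmonicity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive a necessary condition of F. John type for programming problems whose unknown is required to be plurisubharmonic. The domain is any pseudoconvex domain in $\mathbb C^n$, with any weight $e^{-V}$ such that $V-|z|^2$ is plurisubharmonic. If the derivatives of the data are continuous in the weighted $L^2$-norm, the matrix-valued multiplier can be chosen square-integrable. This follows from an estimate of Hörmander type for a differential inequality: the weighted $L^2$-distance from a function to the plurisubharmonic functions is at most the weighted $L^2$-norm of the negative part of its Levi form. The constant one is sharp. Analogous results hold for bounded potentials on every compact Kähler manifold, with a constant depending on the manifold and on the oscillation of the potential.

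## 1. Introduction and notations

A cone of pointwise constraints usually has interior points for the uniform norm and none for the $L^2$-norm. Separation arguments therefore produce multipliers which are only measures. Zowe and Kurcyusz [18] and Nagahisa [14] obtained better multipliers under open mapping hypotheses. We treat a differential constraint for which the hypothesis of [14] can fail, and show that a square-integrable multiplier exists nevertheless.

For a real function $u\in L^1_{loc}$, let $Lu=(\partial^2u/\partial z_j\partial\bar z_l)$ be its Levi matrix in the sense of distributions. Then $Lu\ge0$ if and only if $u$ agrees almost everywhere with a plurisubharmonic (psh) function. We identify such functions, and psh functions are always locally integrable. For a Hermitian matrix $A$, we write $|A|$ for its Hilbert–Schmidt norm and $A^-\ge0$ for its negative part. Thus $|A^-|$ is the distance from $A$ to the non-negative matrices. Lebesgue measure is denoted by $dx$.

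ASSUMPTION. $\Omega\subset\mathbb C^n$ is a pseudoconvex domain, and $V-|z|^2$ is psh on $\Omega$.

Neither $\Omega$ nor $V$ need be bounded or smooth. Let $\mathfrak X$ and $\mathfrak Z$ be the Hilbert spaces of real functions and of Hermitian matrix fields that are square-integrable for $e^{-V}dx$. Let $\mathcal P$ be the cone of psh functions in $\mathfrak X$. Our problem is

$$\text{minimise}\{J(u);\ u\in\mathcal P,\ G(u)\in W\}.\tag{P}$$

Here $J:\mathcal P\to\mathbb R$, the map $G$ takes values in a real normed space $\mathfrak W$, and $W\subset\mathfrak W$ is a convex cone with non-empty interior. Its polar cone $W^*$ consists of the continuous functionals that are non-positive on $W$.

DEFINITION. A point $\hat u\in\mathcal P$ is a *point of differentiability* of (P) if there are continuous linear maps $J':\mathfrak X\to\mathbb R$ and $G':\mathfrak X\to\mathfrak W$ with the following property. For every $v\in\mathcal P$, the right derivatives of $J(\hat u+t(v-\hat u))$ and $G(\hat u+t(v-\hat u))$ at $t=0$ are $J'(v-\hat u)$ and $G'(v-\hat u)$.

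**THEOREM 1.** *Under the Assumption, let an optimal solution $\hat u$ of (P) be a point of differentiability. Then there are $\eta\ge0$ and $y^*\in W^*$, not both zero, and a field $\sigma\in\mathfrak Z$ with $\sigma\ge0$, such that*

$$y^*(G(\hat u))=0,\qquad \sigma\,(L\hat u)_{ac}=0\quad\text{a.e.},\tag{1}$$

$$\eta J'(u)+y^*(G'(u))\ge\langle\sigma,Z\rangle\quad\text{whenever }u\in\mathfrak X,\ Z\in\mathfrak Z,\ Lu\ge Z,\tag{2}$$

$$\|\sigma\|\le\|\eta J'+y^*\circ G'\|.\tag{3}$$

*Equality holds in (2) when $Lu=Z$. The subscript $ac$ denotes the density of the absolutely continuous part.*

No qualification is imposed on the constraint $Lu\ge0$. The reason is the following one-sided open mapping property, which is the main result of the paper.

**THEOREM 2.** *Under the Assumption, let $u\in L^1_{loc}(\Omega)$ satisfy $Lu\ge-\Gamma$, where $\Gamma\in\mathfrak Z$ and $\Gamma\ge0$. Then there is a psh function $v$ on $\Omega$ such that*

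$$\int_\Omega(u-v)^2e^{-V}dx\le\int_\Omega|\Gamma|^2e^{-V}dx.\tag{4}$$

The constant one in (3) and (4) is attained in every dimension. If $\Omega$ lies in a ball of radius $R$, a change of scale and a quadratic weight give, for $u\in C^2(\Omega)$,

$$\inf_{v\ \mathrm{psh}}\|u-v\|_{L^2(\Omega)}\le\sqrt e\,R^2\,\|(Lu)^-\|_{L^2(\Omega)}.$$

There is also a version for Kähler potentials, with no curvature hypothesis. For a Kähler form $\omega$, a function $v$ is called $\omega$-psh if it is locally the sum of a psh and a smooth function and $\omega+i\partial\bar\partial v\ge0$. We write $\operatorname{osc}$ for essential oscillation.

**THEOREM 3.** *For every compact connected Kähler manifold $(M,\omega)$ there is a constant $C$ with the following properties. Norms and inner products are those of $L^2(M,\omega^n)$.*

(i) *If $u\in L^\infty(M)$ and $\omega+i\partial\bar\partial u\ge-\Gamma$ for a non-negative $(1,1)$-form $\Gamma\in L^2$, then some bounded $\omega$-psh function $v$ satisfies $\|u-v\|\le Ce^{C\operatorname{osc}u}\|\Gamma\|$.*

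(ii) *Let $\ell\in L^2$, and let $\hat u$ minimise $\langle\ell,\cdot\rangle$ in the set of bounded $\omega$-psh functions. Then there is a non-negative $(1,1)$-form $\sigma$ with $\|\sigma\|\le Ce^{C\operatorname{osc}\hat u}\|\ell\|$ such that $\langle\ell,w\rangle=\langle\sigma,i\partial\bar\partial w\rangle$ for all smooth $w$. Moreover $\sigma$ is orthogonal to $(\omega+i\partial\bar\partial\hat u)_{ac}$ almost everywhere.*

Multipliers which are measures are known for constraints of this kind. Lions [12] obtained them for the convexity constraint; see also [2]. Their complex counterparts are the positive currents which Duval and Sibony [5] associate with Jensen measures. One-sided inequalities of first order, for monotone functions, were studied by Ferreira Pinto [6].

For $n=1$, Theorem 2 follows by applying Hörmander's estimate [10] twice to solve $Lw=\Gamma$. For $n\ge2$ this equation is overdetermined, and even $Lw\ge\Gamma$ cannot in general be solved with an $L^2$-bound (Section 5). To our knowledge, the three theorems are new for $n\ge2$.

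Our starting point is the logarithmic barrier, which Carlier and Radice [3] used for convexity constraints. Its multiplier is the inverse of a Kähler metric. We estimate this inverse by two applications of the Bochner–Kodaira identity to gradient fields. The first is the computation of Futaki [7], and the second has a real analogue due to Kolesnikov [11]. We do not solve the barrier equation itself. We modify it, letting the weight depend on the unknown, so that it can be solved on a compact manifold and still obeys the estimate. The pointwise bounds for the modified system adapt ideas of Chen and Cheng [4].

Section 2 studies this system. Section 3 proves Theorems 2 and 3(i), and Section 4 derives the multiplier rules. Section 5 contains examples.

## 2. Preliminary results and an auxiliary system

Let $(M,\omega)$ be a compact connected Kähler manifold of dimension $n$. We identify the form $i\sum a_{j\bar l}\,dz_j\wedge d\bar z_l$ with the matrix $(a_{j\bar l})$. Choose $R_0\ge0$ so that the curvature of $\omega$ satisfies

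$$\Big|\sum_{i,j}R_{i\bar ij\bar j}t_it_j\Big|\le R_0\sum_it_i^2$$

for all real $t_i$ and all unitary frames. On a flat torus we take $R_0=0$. For a smooth positive volume form $m$ with local density $\rho$, put $\operatorname{Ric}(m)=-i\partial\bar\partial\log\rho$.

Throughout this section we fix $u\in L^\infty(M)$, a Kähler form $\chi$, a number $k>0$ and a smooth positive volume form $m_0$ such that

$$\Theta:=\operatorname{Ric}(m_0)+k\chi\ge(1+R_0)\,\omega.\tag{5}$$

To a smooth function $v$ with $g=\chi+i\partial\bar\partial v>0$ we attach a volume form $m$ and a function $F$ by

$$m=e^{kv}m_0=e^Fg^n.\tag{6}$$

Let $\nabla$ be the connection of $g$, and put

$$\Delta=g^{i\bar j}\partial_i\partial_{\bar j},\qquad Y^i=g^{i\bar j}F_{\bar j},\qquad P=g^{i\bar j}F_iF_{\bar j},\qquad h=\Delta F+P=e^{-F}\Delta e^F.$$

Let $\tau_1,\dots,\tau_n$ be the eigenvalues of $g^{-1}$ relative to $\omega$. Put $s=\sum\tau_i$ and $|\tau|^2=\sum\tau_i^2$. From (6),

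$$\operatorname{Ric}(m)=\Theta-kg,\qquad \operatorname{Ric}(g)=i\partial\bar\partial F+\Theta-kg.\tag{7}$$

**LEMMA 1.** *For every such $v$,*

$$\int|\tau|^2dm\le\int h^2dm+k\int(P+s)\,dm.\tag{8}$$

**PROOF.** Let $Z$ be a $(1,0)$-vector field with values in a Hermitian bundle with unitary connection $D$. Its divergence with respect to $m$ is $\delta Z=\rho^{-1}D_i(\rho Z^i)$. We have

$$D_{\bar j}\delta Z=\delta(D_{\bar j}Z)-\operatorname{Ric}(m)_{i\bar j}Z^i-[D_i,D_{\bar j}]Z^i.$$

Integrate the divergences of the globally defined vector fields $\langle Z^i,\delta Z\rangle$ and $\langle D_{\bar j}Z^i,Z^j\rangle$. This gives

$$\int|\delta Z|^2dm=\int\Big(\langle D_{\bar j}Z^i,D_{\bar i}Z^j\rangle+\operatorname{Ric}(m)_{i\bar j}\langle Z^i,Z^j\rangle+\langle[D_i,D_{\bar j}]Z^i,Z^j\rangle\Big)dm.\tag{9}$$

The first term on the right has no sign in general. Consider, however, the trivial line bundle and a local gradient field $Z^i=g^{i\bar l}q_{\bar l}$, where $q$ is a complex function. At the centre of $g$-normal coordinates, $\partial_{\bar j}Z^i=q_{\bar i\bar j}$ is symmetric. The first term is then $\sum|q_{\bar i\bar j}|^2\ge0$. Also $\delta Z=\Delta q+Z(F)$, by (6).

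Taking $q=F$ and using (5) and (7), we obtain

$$\int h^2dm\ge\int\big(|Y|_\omega^2-kP\big)\,dm.\tag{10}$$

Next take the bundle $T^{0,1}M$, with the metric and connection of $\omega$, and let $Z^i=g^{i\bar a}\,\partial/\partial\bar z_a$. Compute at the centre of $\omega$-normal coordinates in which $g$ is diagonal. The connection coefficients vanish there, and the $a$-th component of $Z$ is the gradient field of $q=\bar z_a$. Hence the first term in (9) is non-negative.

Since $\Delta\bar z_a=0$, the $a$-th component of $\delta Z$ is $g^{i\bar a}F_i=\overline{Y^a}$. The second term in (9) equals $\sum\tau_i^2\Theta_{i\bar i}-ks$. The third has modulus $|\sum R_{i\bar ij\bar j}\tau_i\tau_j|\le R_0|\tau|^2$. Therefore

$$\int|Y|^2_\omega\,dm\ge\int\big(|\tau|^2-ks\big)\,dm.$$

Together with (10), this proves (8). ∎

Let $S_\varepsilon$ be the heat semigroup of $\omega$. It is smoothing, fixes constants and contracts $L^\infty$. As $\varepsilon\to0$, it tends to the identity uniformly on compact subsets of $L^2$.

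**LEMMA 2.** *For every $\varepsilon>0$ there is a smooth $v$ with $\chi+i\partial\bar\partial v>0$ such that*

$$h=\varepsilon^{-1}f+F^3,\qquad\text{where } f=S_\varepsilon(v-u).\tag{11}$$

**PROOF.** We first bound all smooth solutions of

$$\Delta F+P=t\varepsilon^{-1}f+F^3,\qquad 0\le t\le1.\tag{12}$$

In this proof, constants may depend on $\varepsilon$, but not on $t$ or on the solution.

*Step 1: bounds for $v$ and $F$.* Evaluating (6) at the extrema of $v$ gives $k\|v\|_\infty\le\|F\|_\infty+C$. Evaluating (12) at the extrema of $F$ gives $\|F\|_\infty^3\le\varepsilon^{-1}\|v-u\|_\infty$. Thus $v$, $F$ and $h$ are bounded, and $f$ is bounded in every $C^r(M,\omega)$.

*Step 2: a bound for $P$.* With tensor norms taken for $g$, Bochner's formula reads

$$\Delta P=|\nabla\nabla F|^2+|\nabla\bar\nabla F|^2+2\operatorname{Re}Y(h-P)+\operatorname{Ric}(g)(Y,\bar Y).$$

By (12) and Step 1, $2\operatorname{Re}Y(h)\ge-C|Y|_\omega$. Since $\Theta(Y,\bar Y)\ge|Y|_\omega^2$, formula (7) yields

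$$\Delta P\ge|\nabla\nabla F|^2+|\nabla\bar\nabla F|^2-2\operatorname{Re}Y(P)+F_{i\bar j}Y^i\bar Y^j-kP-C.\tag{13}$$

Where $P>0$, define $A$ and $B$ by $PA=(\nabla_i\nabla_jF)Y^iY^j$ and $PB=F_{i\bar j}Y^i\bar Y^j$. Then $B$ is real, and

$$Y(P)=P(A+B),\qquad |A|\le|\nabla\nabla F|,\qquad |B|\le|\nabla\bar\nabla F|.\tag{14}$$

By Step 1 we can fix $\gamma>0$ with $\gamma F^2\le1$. Put $\lambda=\frac12+\gamma F$. Unless $P\equiv0$, the function $\log P+\frac12F+\frac12\gamma F^2$ attains its maximum at a point where $P>0$. At that point $\nabla P=-\lambda P\nabla F$, so that $A+B=-\lambda P$. Moreover

$$0\ge\Delta P-\lambda^2P^2+\lambda P(h-P)+\gamma P^2.$$

Insert (13) and $|A|^2=(\lambda P+B)^2$. We obtain

$$\begin{aligned}0&\ge2B^2+(2\lambda+1)PB+(\lambda+\gamma)P^2-CP-C\\&\ge\Big(\gamma-\tfrac18(2\lambda-1)^2\Big)P^2-CP-C\ \ge\ \tfrac12\gamma P^2-CP-C.\end{aligned}$$

Hence $P$ is bounded at that point. Since $F$ is bounded, $P\le C$ everywhere.

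*Step 3: bounds for $g$.* Step 2, (13) and (14) give $\Delta P\ge\frac12|\nabla\bar\nabla F|^2-C$. In an $\omega$-unitary frame diagonalising $g$, the Chern–Lu inequality [13] states that

$$\Delta\log s\ge\frac1s\Big(\sum_i\tau_i^2\operatorname{Ric}(g)_{i\bar i}-\sum_{i,j}R_{i\bar ij\bar j}\tau_i\tau_j\Big).$$

We have $|\tau_iF_{i\bar i}|\le|\nabla\bar\nabla F|$ and $|\tau|^2\ge s^2/n$. By (5) and (7), the right side is at least $s/n-|\nabla\bar\nabla F|-k$. Consequently

$$\Delta(P+\log s)\ge s/n-C.$$

The maximum principle and Step 2 give $s\le C$. The ratio $g^n/\omega^n$ is bounded by (6), so $C^{-1}\omega\le g\le C\omega$.

*Step 4: higher derivatives.* Both $F$ and $v$ are now uniformly Lipschitz for $\omega$. A bounded psh function with bounded Laplacian, whose Monge–Ampère density is Hölder continuous and bounded away from zero, satisfies an interior $C^{2,\alpha}$ estimate for some $\alpha>0$ [16]. Thus $g$ is bounded in $C^\alpha$. Schauder estimates, applied alternately to $\Delta e^F=he^F$ and to (6), bound all derivatives of $F$ and $v$.

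*Step 5: existence.* Let $F\in C^{3,\alpha}(M)$ be given. Since $k>0$, the theorem of Aubin and Yau [1, Chapter 7], [17] gives a unique $v\in C^{5,\alpha}$ satisfying (6) with $g>0$. It depends continuously on $F$. When $F$ ranges over a bounded set, $v$ is bounded in $C^{5,\alpha}$ and $g$ is uniformly positive.

With this $g$ and with $f=S_\varepsilon(v-u)$, consider the equation

$$\Delta w=w\big(t\varepsilon^{-1}f+(\log w)^3\big).$$

The constants $\exp(\mp(\|f\|_\infty/\varepsilon)^{1/3})$ are a subsolution and a supersolution, so there is a solution between them. Positive solutions are unique, by the maximum principle applied to the difference of their logarithms.

Put $T(F,t)=\log w$. Elliptic estimates and uniqueness show that $T:C^{3,\alpha}\times[0,1]\to C^{3,\alpha}$ is compact and continuous. Also $T(\cdot,0)=0$. Fixed points of $T(\cdot,t)$ are smooth by elliptic regularity and solve (12), so Steps 1–4 bound them. The Leray–Schauder theorem [8, Theorem 11.6] gives a fixed point for $t=1$. ∎

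We now let $\varepsilon\to0$. We use the fact that the $\chi$-psh functions with supremum zero form a compact subset of $L^2(M)$ [9, Chapter 8].

**LEMMA 3.** *Suppose that (5) holds and that $\chi+i\partial\bar\partial u\ge-\Gamma$ for a non-negative form $\Gamma\in L^2$. Then there is a $\chi$-psh function $v$ such that*

$$\int(u-v)^2e^{kv}dm_0\le\int|\Gamma|_\omega^2\,e^{kv}dm_0\tag{15}$$

*and $\operatorname{ess\,inf}u\le v\le\operatorname{ess\,sup}u+C_0$. The constant $C_0$ depends only on $M$, $\chi$, $k$ and $m_0$.*

**PROOF.** For $0<\varepsilon\le1$, let $v_\varepsilon$ be given by Lemma 2. Put $a=\max v_\varepsilon$ and $\mu=m/m(M)$, and let $\|\cdot\|$ denote the norm of $L^2(\mu)$. Constants are now independent of $\varepsilon$.

Compactness and Jensen's inequality give $C^{-1}\le e^{-ka}m(M)\le C$. Hence $\mu\le Cm_0$. The functions $v_\varepsilon-a-u$ lie in a compact subset of $L^2(M)$, so

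$$\|f-a\|\le C,\qquad\|f-(v_\varepsilon-u)\|\to0.\tag{16}$$

Since $h=\delta Y$, integration by parts gives

$$\int h\,d\mu=0,\qquad\int hF\,d\mu=-\int P\,d\mu,\qquad\int hF^3d\mu\le0.\tag{17}$$

The third relation and (11) imply $\|\varepsilon h\|\le\|f\|$. The second relation and Young's inequality imply

$$\varepsilon^2\int P\,d\mu\le\int\big(\varepsilon|fF|-\varepsilon^2F^4\big)d\mu\le\varepsilon^{2/3}\|f\|^{4/3}.$$

Write $N_\varepsilon=\varepsilon\|\tau\|$. Lemma 1 now gives

$$N_\varepsilon^2\le\|f\|^2+k\varepsilon^{2/3}\|f\|^{4/3}+k\sqrt n\,\varepsilon N_\varepsilon.\tag{18}$$

In particular, $N_\varepsilon\le C(1+|a|)$.

We next show that the cubic term in (11) is negligible. Put $E=F-ka$. By (6), we have $e^E\le Cs^n$ and

$$\int e^{-E}d\mu=\frac{e^{ka}}{m(M)}\int\chi^n\le C.$$

Since $E^6\le C(e^{E/n}+e^{-E})$, it follows that

$$\varepsilon\|E^3\|\le C\varepsilon(1+N_\varepsilon/\varepsilon)^{1/2}\le C\varepsilon^{1/2}(1+|a|)^{1/2}.\tag{19}$$

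The first relation in (17) says that $\int f\,d\mu=-\varepsilon\int F^3d\mu$. We have $F^3\ge E^3$ if $a\ge0$, and $F^3\le E^3$ if $a\le0$. In both cases (16) gives $|a|\le C+\varepsilon\|E^3\|$. By (19), $a$ is bounded, and therefore $\varepsilon\|F^3\|\to0$. From (11), (16) and (18) we conclude that

$$\|\varepsilon h-(v_\varepsilon-u)\|\to0,\qquad N_\varepsilon\le\|v_\varepsilon-u\|+o(1).\tag{20}$$

Let $w\in L^2(M)$ satisfy $\chi+i\partial\bar\partial w\ge-\Gamma'$, where $0\le\Gamma'\in L^2$. Since $h\,dm=(\Delta e^F)g^n$,

$$\int(v_\varepsilon-w)h\,dm=n\int e^F\,i\partial\bar\partial(v_\varepsilon-w)\wedge g^{n-1}\le\int\big(n+|\tau|\,|\Gamma'|_\omega\big)dm.\tag{21}$$

Along a subsequence, $v_\varepsilon$ converges in $L^2$ and almost everywhere to a $\chi$-psh function $v$. The densities of $\mu$ converge boundedly almost everywhere to that of the probability measure $\mu_0$ proportional to $e^{kv}m_0$. Multiply (21) by $\varepsilon/m(M)$ and use (20). In the limit,

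$$\int(v-w)(v-u)\,d\mu_0\le\|v-u\|_{L^2(\mu_0)}\|\Gamma'\|_{L^2(\mu_0)}.\tag{22}$$

The choice $w=u$, $\Gamma'=\Gamma$ gives (15). The choice $w=\max(v,\operatorname{ess\,inf}u)$, $\Gamma'=0$ gives the lower bound for $v$. The choices $w=v\pm1$ give $\int(v-u)\,d\mu_0=0$. Since $\int(\sup v-v)\,d\mu_0\le C_0$ by compactness, the upper bound follows. ∎

## 3. The one-sided open mapping property

**PROOF OF THEOREM 3(i).** Take $\chi=\omega$ and $m_0=\omega^n$, and fix $k$ so large that (5) holds. The function $v$ of Lemma 3 has oscillation at most $\operatorname{osc}u+C_0$. Removing the weight from (15) gives the assertion. ∎

To obtain the sharp estimate (4), we must remove the factor $e^{kv}$ without loss. We do this by letting the Kähler class tend to infinity.

**LEMMA 4.** *Let $Q\subset\mathbb C^N$ be compact and polynomially convex. Let $u$ and $V$ be smooth near $Q$, with $LV\ge I$ near $Q$. Then there is a psh function $v$ on $\operatorname{int}Q$ such that*

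$$\int_{\operatorname{int}Q}(u-v)^2e^{-V}dx\le\int_Q|(Lu)^-|^2e^{-V}dx.\tag{23}$$

**PROOF.** There is a smooth psh function $\rho\ge0$ on $\mathbb C^N$ which vanishes exactly on $Q$ and is strictly psh off $Q$ [15, Theorem 1.3.8]. Choose $R$ with $Q\subset\{|z|<R/2\}$. On $\{|z|<2R\}$, form a regularised maximum of $\rho$ and $c(|z|^2-R^2)$. For large $c$, it equals $\rho$ near $Q$ and equals $c(|z|^2-R^2)$ near $\{|z|=2R\}$. Write it as $c(|z|^2-R^2)+\psi$, so that $\psi$ has compact support.

Regard this ball as a subset of a large flat torus $(M,\omega)$. The form

$$\beta=c\,\omega+i\partial\bar\partial\psi$$

is non-negative on $M$, positive off $Q$, and zero on $\operatorname{int}Q$. Using a cut-off function equal to one near $Q$, extend $u$ and $V$ smoothly to $M$. Fix $b>0$ so large that $i\partial\bar\partial V+b\beta\ge\omega$ on $M$.

For $\Lambda>0$, apply Lemma 3 to the function $u+\Lambda\psi$, with

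$$\chi=\Lambda c\,\omega,\qquad k=b/\Lambda,\qquad m_0=e^{-V-b\psi}dx,\qquad\Gamma_\Lambda=(\Lambda\beta+i\partial\bar\partial u)^-.$$

Condition (5) holds because $\Theta=i\partial\bar\partial V+b\beta$ and $R_0=0$. Write the resulting $\chi$-psh function as $v_\Lambda+\Lambda\psi$, and put $\xi_\Lambda=kv_\Lambda$. Then $v_\Lambda$ is psh on $\operatorname{int}Q$, and

$$\int_M(u-v_\Lambda)^2e^{\xi_\Lambda-V}dx\le\int_M|\Gamma_\Lambda|^2e^{\xi_\Lambda-V}dx.\tag{24}$$

We have $|\Gamma_\Lambda|\le|(Lu)^-|$ everywhere. Also $\Gamma_\Lambda\to0$ pointwise off $Q$ as $\Lambda\to\infty$.

Let $a_\Lambda=\sup\xi_\Lambda$. The function $\xi_\Lambda+b\psi$ is $bc\,\omega$-psh. Hence a subsequence of $\xi_\Lambda-a_\Lambda$ converges almost everywhere to a finite limit. Multiplying (24) by $k^2e^{-a_\Lambda}$ gives

$$\int_M(\xi_\Lambda-ku)^2e^{\xi_\Lambda-a_\Lambda}dx\le Ck^2\to0.$$

Along a further subsequence, therefore, $\xi_\Lambda\to0$ almost everywhere, and so $a_\Lambda$ is bounded. By dominated convergence, the upper limit of the right side of (24) is at most the right side of (23).

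Where $v_\Lambda>0$ we have $e^{\xi_\Lambda}\ge1$. Thus the positive parts of $v_\Lambda$ are bounded in $L^2$, and the $v_\Lambda$ are locally uniformly bounded above on $\operatorname{int}Q$. By (24) and Fatou's lemma, no subsequence tends to $-\infty$ on a component. A subsequence therefore converges in $L^1_{loc}$ and almost everywhere to a psh function $v$. Fatou's lemma gives (23). ∎

**PROOF OF THEOREM 2.** We use the embedding theorem for Stein manifolds, Cartan's theorems and the Oka–Weil theorem; see [10].

There is a proper holomorphic map $H:\Omega\to\mathbb C^d$. The sets $K_j=\{|H|\le j\}$ are compact, and their interiors exhaust $\Omega$. The graph of $H$ is a closed submanifold of $\mathbb C^{n+d}$, and hence a common zero set of entire functions. So the part of the graph over $K_j$ is polynomially convex. It has a compact polynomially convex neighbourhood $Q'\subset\Omega\times\mathbb C^d$.

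For small $r>0$, the tube

$$\{(z,y)\in\Omega\times\mathbb C^d;\ |H(z)|\le j,\ |y-H(z)|\le r\}$$

lies in $Q'$, and so does its polynomial hull. On $Q'$, the map $H$ is a uniform limit of polynomial maps. The two defining inequalities therefore hold on the hull, and the tube is polynomially convex. The same is true of its linear images

$$Q_t=\{(z,y);\ z\in K_j,\ |y-tH(z)|\le tr\},\qquad t>0.$$

Suppose first that $u$ and $V$ are smooth near $K_j$. Apply Lemma 4 on $Q_t$ to $u(z)$, with the weight $V(z)+|y|^2$. Call the resulting function $\tilde v$, and let $v(z)$ be the mean of $\tilde v(z,tH(z)+y')$ over $|y'|<tr$. Then $v$ is psh on $\operatorname{int}K_j$. On $Q_t$ we have $|y|\le t(j+r)$, so Jensen's inequality gives

$$\int_{\operatorname{int}K_j}(u-v)^2e^{-V}dx\le e^{t^2(j+r)^2}\int_{K_j}|(Lu)^-|^2e^{-V}dx.\tag{25}$$

In the general case, let $V_j\ge V$ be radial mollifications of $V$, defined near $K_j$ and decreasing to $V$. They satisfy $LV_j\ge I$. Since $V$ is locally bounded above, $\Gamma\in L^2_{loc}$. We may therefore mollify $u$ and $\Gamma$, at a common scale tending to zero, so that

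$$Lu_j\ge-\Gamma_j,\qquad\int_{K_j}|\Gamma_j|^2e^{-V_j}dx\le\|\Gamma\|^2+1/j.$$

Here $|(Lu_j)^-|\le|\Gamma_j|$. By (25) with $t$ small, there are psh functions $v_j$ on $\operatorname{int}K_j$ such that

$$\int_{\operatorname{int}K_j}(u_j-v_j)^2e^{-V_j}dx\le\|\Gamma\|^2+2/j.$$

The $v_j$ are bounded in $L^1_{loc}$. Along a subsequence, $u_j\to u$ and $v_j\to v$ almost everywhere, with $v$ psh on $\Omega$. Fatou's lemma yields (4). ∎

## 4. Proofs of the multiplier rules

**LEMMA 5.** *Let $\mathfrak H$ be a real Hilbert space, let $c\ge0$, and let $\mathcal C\subset\mathfrak H\times\mathbb R$ be non-empty and convex. Suppose that $r\ge-c\|Z\|$ for all $(Z,r)\in\mathcal C$. Then there is $\sigma\in\mathfrak H$ with $\|\sigma\|\le c$ such that $r\ge\langle\sigma,Z\rangle$ on $\mathcal C$.*

**PROOF.** The set $\mathcal C$ does not meet the open convex cone $\{r<-c\|Z\|\}$. Some continuous functional is therefore negative on this cone and non-negative on $\mathcal C$. It is negative at $(0,-1)$, so it can be normalised to $r-\langle\sigma,Z\rangle$. Its negativity on the cone gives $\|\sigma\|\le c$. ∎

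**PROOF OF THEOREM 1.** The convex set

$$\{(J'(v-\hat u),\ G(\hat u)+G'(v-\hat u));\ v\in\mathcal P\}$$

does not meet $(-\infty,0)\times\operatorname{int}W$. Otherwise, for some $v$ and all small $t>0$,

$$G(\hat u+t(v-\hat u))=(1-t)G(\hat u)+t\big(G(\hat u)+G'(v-\hat u)+o(1)\big)\in W,$$

while $J(\hat u+t(v-\hat u))<J(\hat u)$. Separation gives $\eta\ge0$ and $y^*\in W^*$, not both zero, with

$$\eta J'(v-\hat u)+y^*\big(G(\hat u)+G'(v-\hat u)\big)\ge0\qquad(v\in\mathcal P).$$

The choice $v=\hat u$ shows that $y^*(G(\hat u))=0$. Let $\ell\in\mathfrak X$ represent $\eta J'+y^*\circ G'$. The choices $v=0$ and $v=2\hat u$ give $\langle\ell,\hat u\rangle=0$. Hence $\langle\ell,v\rangle\ge0$ on $\mathcal P$.

Now let $u\in\mathfrak X$ and $Z\in\mathfrak Z$ satisfy $Lu\ge Z$. Theorem 2, with $\Gamma=Z^-$, gives $v\in\mathcal P$ with $\|u-v\|\le\|Z\|$. Thus

$$\langle\ell,u\rangle\ge\langle\ell,u-v\rangle\ge-\|\ell\|\,\|Z\|.$$

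Lemma 5, applied to all such pairs $(Z,\langle\ell,u\rangle)$, gives a field $\sigma$ satisfying (2) and (3). Taking $u=0$ and $Z\le0$ shows that $\sigma\ge0$. If $Lu=Z$, we may also use $(-u,-Z)$, which gives equality in (2).

Finally, take $u=\hat u$ and $Z=\mathbf 1_S(L\hat u)_{ac}$, where $S$ is any measurable set for which $Z\in\mathfrak Z$. Then $0\ge\langle\sigma,Z\rangle$. Countably many such sets cover $\Omega$ up to a null set. Since both matrices are non-negative, (1) follows. ∎

**PROOF OF THEOREM 3(ii).** Let $u\in L^\infty$ and $Z\in L^2$ satisfy $\omega+i\partial\bar\partial u\ge Z$. For $0<t<1$, the function $u_t=\hat u+t(u-\hat u)$ satisfies $\omega+i\partial\bar\partial u_t\ge-tZ^-$. Part (i) and the minimality of $\hat u$ give

$$t\langle\ell,u-\hat u\rangle\ge-Ce^{C\operatorname{osc}u_t}\,t\,\|\ell\|\,\|Z\|.$$

Divide by $t$, let $t\to0$, and apply Lemma 5. We obtain a form $\sigma$ with the stated bound such that $\langle\ell,u-\hat u\rangle\ge\langle\sigma,Z\rangle$ for all these pairs.

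Taking $u=\hat u$ gives the sign of $\sigma$ and the orthogonality, as in the preceding proof. Taking $u=\hat u\pm w$ and $Z=\pm i\partial\bar\partial w$ gives the equation. ∎

## 5. Examples and concluding remarks

*Sharpness.* Take $\Omega=\mathbb C^n$, $V=|z|^2$ and $\ell=|z_1|^2-1$. Then $\|\ell\|=\|L\ell\|=\pi^{n/2}$. Circular means of a subharmonic function increase with the radius, and $\ell$ is an increasing function of $|z_1|$ with mean zero. Hence $\langle\ell,v\rangle\ge0$ on $\mathcal P$.

For $u=-\ell$ and $\Gamma=L\ell$, it follows that $\|u-v\|\ge\|\ell\|=\|\Gamma\|$ for every psh $v$. So (4) is sharp. Likewise, $\hat u=0$ minimises $J=\langle\ell,\cdot\rangle$ on $\mathcal P$. Any multiplier with $\eta=1$ satisfies $\|\ell\|^2=\langle\sigma,L\ell\rangle\le\|\sigma\|\,\|\ell\|$, so (3) is sharp.

*A singular multiplier for smooth data.* Let $\Omega=\{|z|<4\}\subset\mathbb C^2$. Let $b_1$ and $b_2$ be smooth radial probability densities on $\mathbb C$, supported in $\{|\zeta|<1\}$ and $\{1<|\zeta|<2\}$ respectively. Let $\nu$ be normalised arc length on the unit circle. Logarithmic potentials give continuous functions $p,q\ge0$, supported in $\{|\zeta|\le2\}$, with

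$$p_{\zeta\bar\zeta}=\nu-b_1,\qquad q_{\zeta\bar\zeta}=b_2-\nu.$$

Define the non-negative matrix measure

$$\sigma_0=\operatorname{diag}\big((p+q)\otimes\nu,\ \ b_1\otimes p+b_2\otimes q\big).$$

Differentiation shows that, for $u\in C^2(\Omega)$,

$$\int\operatorname{tr}(Lu\,d\sigma_0)=J(u):=\int u\,(b_2\otimes b_2-b_1\otimes b_1)\,dx.$$

Thus $\hat u=0$ minimises $J$ among psh functions. The measure $\sigma_0$ is a multiplier, and it charges the hypersurface $|z_2|=1$.

For the uniform and $L^2$ norms, the non-singularity condition of [14] would provide, for each $Z$ in a uniformly dense set of continuous fields, a function $u$ with $Lu\ge Z$ and $\|u\|_{L^2}\le C\|Z\|_{L^2}$. This would give

$$\int\operatorname{tr}(Z\,d\sigma_0)\le J(u)\le C'\|Z\|_{L^2},$$

and hence $\sigma_0\in L^2$, which is false. So that condition fails here. It forces every multiplier to be regular, whereas Theorem 1 selects a regular multiplier from a set which may also contain singular ones.

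*Concluding remarks.* The function $v$ in Theorem 2 cannot in general be taken below $u$, so the psh envelope does not give (4). On the unit ball of $\mathbb C^n$, $n\ge3$, let $u_r=\kappa(\log(|z|/r))$. Here $\kappa\le0$ is smooth, with $\kappa(t)=t$ for $t\le-1$ and $\kappa(t)=0$ for $t\ge1$. As $r\to0$, we have $u_r\to0$ in $L^2$ and $\|(Lu_r)^-\|_{L^2}=O(r^{n-2})$. Yet every psh minorant of $u_r$ lies below $\log|z|$, by the maximum principle on lines through the origin.

Our proof depends on the exponent two through (9), and we make no claim for other exponents. We also do not know whether the dependence on the oscillation in Theorem 3 is necessary.

## References

[1] T. Aubin, *Some nonlinear problems in Riemannian geometry* (Springer, Berlin, 1998).

[2] G. Carlier and T. Lachand-Robert, "Representation of the polar cone of convex functions and applications", *J. Convex Anal.* **15** (2008) 535–546.

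[3] G. Carlier and T. Radice, "Approximation of variational problems with a convexity constraint by PDEs of Abreu type", *Calc. Var. Partial Differential Equations* **58** (2019), Paper 170.

[4] X. Chen and J. Cheng, "On the constant scalar curvature Kähler metrics (I): a priori estimates", *J. Amer. Math. Soc.* **34** (2021) 909–936.

[5] J. Duval and N. Sibony, "Polynomial convexity, rational convexity, and currents", *Duke Math. J.* **79** (1995) 487–513.

[6] R. Ferreira Pinto Jr., "Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions", arXiv:2307.02193 (2023).

[7] A. Futaki, *Kähler–Einstein metrics and integral invariants*, Lecture Notes in Math. 1314 (Springer, Berlin, 1988).

[8] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed. (Springer, Berlin, 1983).

[9] V. Guedj and A. Zeriahi, *Degenerate complex Monge–Ampère equations* (European Mathematical Society, Zürich, 2017).

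[10] L. Hörmander, *An introduction to complex analysis in several variables*, 3rd ed. (North-Holland, Amsterdam, 1990).

[11] A. V. Kolesnikov, "On Sobolev regularity of mass transport and transportation inequalities", *Theory Probab. Appl.* **57** (2013) 243–264.

[12] P.-L. Lions, "Identification du cône dual des fonctions convexes et applications", *C. R. Acad. Sci. Paris Sér. I Math.* **326** (1998) 1385–1390.

[13] Y.-C. Lu, "Holomorphic mappings of complex manifolds", *J. Differential Geom.* **2** (1968) 299–312.

[14] Y. Nagahisa, "Necessary conditions for a mathematical programming problem with set and cone constraints", *J. Austral. Math. Soc. Ser. B* (1988).

[15] E. L. Stout, *Polynomial convexity* (Birkhäuser, Boston, 2007).

[16] Y. Wang, "On the $C^{2,\alpha}$ regularity of the complex Monge–Ampère equations", *Math. Res. Lett.* **19** (2012) 939–946.

[17] S.-T. Yau, "On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I", *Comm. Pure Appl. Math.* **31** (1978) 339–411.

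[18] J. Zowe and S. Kurcyusz, "Regularity and stability for the mathematical programming problem in Banach spaces", *Appl. Math. Optim.* **5** (1979) 49–62.
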